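# A sharp dominance threshold for testing selective neutrality against strong purifying selection

Claude

*Autonomous unpublished manuscript*

**Abstract:** An excess of rare variants may be due to purifying selection or to population growth. We determine when strong selection can be told apart from demography in the Poisson random field model, where sites are independent. Let a fixed fraction $p\in(0,1)$ of the mutations be deleterious, with scaled selection coefficient $\gamma$ and dominance $h\in(0,1)$, and let the rest be neutral. Let the population size be bounded above and below, and constant during some recent period. For all sufficiently large $\gamma$, folded data obey a dichotomy. If $h<3/8$, an asymptotically normal test using $O(\gamma^2)$ sequences is valid under every neutral history and is consistent. If $h\ge 3/8$, some neutral history yields exactly the same law for every sample size, so no test has power above its size. When ancestral alleles are known, the dichotomy persists for $h\le 0.543$. If the population size is also constant, the undetectable values are exactly $3/8\le h\le \frac12+\frac12(\sqrt{1+\cosh\pi}-1)^{-2}\approx0.577$.

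## 1. Introduction

Many tests of selective neutrality are based on the frequencies of mutant nucleotides. Examples are those of Tajima [18] and Fu and Li [6]. Pinheiro et al. [12] criticize the vagueness of the null hypothesis behind Tajima's test and look for an asymptotically normal replacement. They also recall that selection against rare alleles and a past bottleneck can move Tajima's statistic in the same direction. This raises a prior question. If the null hypothesis is neutrality with an unknown history of population sizes, which forms of selection can any test detect?

The neutral side has been studied in detail. Polanski and Kimmel [13] compute the frequency spectrum under an arbitrary history. Myers et al. [11] show that different histories can share a spectrum, while Bhaskar and Song [3] recover identifiability within restricted families. Rosen et al. [14] describe the geometry of the neutral spectra for a fixed sample size. These spectra decrease with frequency (Sargsyan and Wakeley [15]), a constraint that can expose an excess of common mutants but not of rare ones.

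Spectra under selection are given by the Poisson random field of Sawyer and Hartl [16]. It was extended to dominance by Williamson et al. [19] and to varying population size by Evans et al. [5]. Balick et al. [2] show that dominance changes the response of deleterious alleles to a bottleneck. To our knowledge, it has not been determined for which dominance coefficients a selected spectrum is also a neutral one.

We answer this question for strongly deleterious mutations mixed with a fixed proportion of neutral ones, at independent sites. The true population size is assumed bounded above and below and recently constant. For folded data the threshold is $h=3/8$, whatever the history and the proportion. For unfolded data from a population of constant size there is a second threshold, near $0.577$.

The value $3/8$ has a heuristic explanation. In the angle $w$ defined by $x=\sin^2(w/2)$, neutral spectra behave like mixtures of the Gaussian functions $e^{-w^2/2t}$. The selected spectrum behaves like $\exp\{-\gamma hw^2/2+\gamma(8h-3)w^4/48\}$. To match them, $1/(2t)$ should have variance $\gamma(8h-3)/24$.

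Two ideas are borrowed. States reachable by boundary control of the heat equation are essentially the functions analytic in a square (Martin et al. [9], Dardé and Ervedoza [4] and Hartmann et al. [8]). Here the control is a population size, so we must also make it positive. Our inversion formula resembles Yor's formula for the Hartman–Watson law (see Matsumoto and Yor [10]). Indeed, for $h=1/2$ and constant size, the problem is close to the theorem of Hartman and Watson [7] that the von Mises–Fisher law is a mixture of heat kernels. We claim no novelty for that special case.

Section 2 gives the model and the results. Section 3 constructs the test and the candidate neutral history. Section 4 contains the asymptotics under strong selection, which Section 5 applies to prove the theorems.

## 2. Selective neutrality under an unknown history

Let $N$ be the present population size, $\mu$ the mutation rate per site, $\theta=4N\mu$ and $K$ the number of sites. Time $t\ge0$ runs into the past, scaled so that two neutral lineages coalesce at rate one. A *history* is a measurable function $\eta>0$ with $\int_0^\infty\eta(t)e^{-t}dt<\infty$. It gives the population size relative to $N$.

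Genotypes with zero, one and two copies of a mutant have fitnesses $1$, $1-h\gamma/2N$ and $1-\gamma/2N$. Put
$$V(x)=2hx+(1-2h)x^2 .$$
Forward in time, the mutant frequency is a diffusion absorbed at $0$ and $1$, with generator
$$\tfrac12x(1-x)\{\partial_x^2-\gamma\eta(t)V'(x)\partial_x\}.\tag{2.1}$$
The present frequencies form a Poisson process with intensity $K\theta\,u(x)\,dx/\{x(1-x)\}$. We call $u$ the *spectrum*. It is given by (Evans et al. [5])
$$\int_0^1\frac{\phi(x)u(x)}{x(1-x)}dx=\frac12\int_0^\infty\eta(t)\lim_{x\downarrow0}\frac{E_{t,x}\,\phi}{x}\,dt.\tag{2.2}$$
Here $\phi$ is continuous, $\phi(1)=0$ and $\phi(x)=O(x)$. The expectation is over the present frequency of a mutant that had frequency $x$ at time $t$. For $\eta\equiv1$ the spectrum is
$$u^{\rm eq}(x)=\frac{e^{-\gamma V(x)}}{Z}\int_x^1e^{\gamma V}=e^{-\gamma V(x)}-r(x),\qquad r(x)=\frac{e^{-\gamma V(x)}}{Z}\int_0^xe^{\gamma V},\tag{2.3}$$
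where $Z=\int_0^1e^{\gamma V}$.

In a sample of $n$ sequences, let $\xi_i$ be the number of sites with $i$ mutant copies, $1\le i<n$. The $\xi_i$ are independent Poisson variables with means $K\theta e_i(u)$, where
$$e_i(u)=\binom ni\int_0^1x^{i-1}(1-x)^{n-i-1}u(x)\,dx .$$
The *unfolded data* record the set of carriers at each segregating site. The *folded data* record this set only up to complementation. Given the counts, the sets are independent and uniform. Hence the $e_i$ determine the law of the unfolded data, and the sums $e_i+e_{n-i}$ determine that of the folded data.

Let $P_m$ be the Legendre polynomials, $\lambda_m=m(m+1)/2$, $\nu_m=m+\frac12$, and
$$d_m(u)=\frac2{\lambda_m}\int_0^1u(x)P_m'(1-2x)\,dx,\qquad m\ge1 .$$
The functionals $d_1,\dots,d_{n-1}$ span the same space as $e_1,\dots,e_{n-1}$. Those with odd $m$ span the same space as the $e_i+e_{n-i}$. The expected number of pairwise differences is $K\theta d_1(u)$.

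When $\gamma=0$, the function $x(1-x)P_m'(1-2x)$ is an eigenfunction of (2.1), with eigenvalue $-\lambda_m$ and slope $\lambda_m$ at $0$. So (2.2) gives the known formula
$$d_m(u)=\int_0^\infty\eta(t)e^{-\lambda_mt}dt\qquad\text{under neutrality.}\tag{2.4}$$
For any smooth $u$ with $u(0)=1$ and $u(1)=0$, integration by parts gives
$$\lambda_md_m(u)=1-c_m,\qquad c_m=\int_0^1q(x)P_m(1-2x)\,dx,\qquad q=-u'.\tag{2.5}$$

The null hypothesis $H_0$ is that all mutations are neutral, with arbitrary $\theta$ and an arbitrary history. Under the alternative $H_1$ the history is a function $\rho$ satisfying
$$0<\inf\rho\le\sup\rho<\infty,\qquad \rho=1\text{ on }[0,t_0]\text{ for some }t_0>0.\tag{2.6}$$
This includes every history with finitely many epochs of constant size. A fraction $p$ of the mutations has parameters $(\gamma,h)$ and the rest are neutral. The class of a site is not observed. Writing $u_\gamma$ for the spectrum (2.2) under $\rho$, the spectrum under $H_1$ is $(1-p)u_0+pu_\gamma$.

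For either kind of data we distinguish two mutually exclusive situations.

- $H_1$ is *mimicked* if one neutral history, bounded above and below and with $\eta(0+)=1$, gives the same law as $H_1$ for all $n$, $K$ and $\theta$. No test of $H_0$ then has power above its size.
- $H_1$ is *detectable with $n$ sequences* if, for each $\alpha\in(0,1)$, there are level $\alpha$ tests of $H_0$ whose power tends to one as $K\to\infty$.

Define
$$L=\cosh^2\frac\pi2\approx6.296,\qquad h_1=\frac{L}{2L-1}\approx0.5431,\qquad h_2=\frac12+\frac1{2(\sqrt{2L}-1)^2}\approx0.5770 .$$

**Theorem 1.** *Let $\rho$ satisfy (2.6) and let $p,h\in(0,1)$. There are constants $\gamma_0$ and $C$ such that, for all $\gamma\ge\gamma_0$:*

*(a) if $h<3/8$, then $H_1$ is detectable from folded data, and hence from unfolded data, with any $n\ge C\gamma^2$ sequences;*

*(b) if $h\ge3/8$, then $H_1$ is mimicked for folded data;*

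*(c) if $3/8\le h\le h_1$, then $H_1$ is mimicked for unfolded data.*

**Theorem 2.** *Let $\rho\equiv1$, let $p,h\in(0,1)$ and consider unfolded data. There are constants $\gamma_0$ and $C$ such that, for all $\gamma\ge\gamma_0$, the alternative $H_1$ is mimicked if $3/8\le h\le h_2$, and is detectable with any $n\ge C\gamma^2$ sequences otherwise.*

The mimicry statements also hold when $\gamma$ varies among the deleterious mutations according to any distribution on $[\gamma_0,\infty)$.

In the proofs, $\gamma$ is large. The positive constants $c$ and $C$ may change from line to line and never depend on $\gamma$.

## 3. The test and the mimicking history

Put $x(w)=\sin^2(w/2)$ and
$$\mathcal D=\{w\in\mathbb C:\ |\operatorname{Re}w-\pi|+|\operatorname{Im}w|<\pi\},\qquad\Omega=x(\mathcal D).$$
The set $\Omega$ is open and contains the real interval $(0,L)$. A spectrum that is very large somewhere in $\Omega$ will be detectable. Its behavior up to the boundary of $\Omega$ will determine a candidate history.

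**Lemma 1.** *For each $x\in\Omega$,*
$$\sup_{t>0}\ e^t\Big|\sum_{m\ge1}(2m+1)\lambda_me^{-\lambda_mt}P_m(1-2x)\Big|<\infty .$$

*Proof.* Write $x=x(\pi-z)$ with $\pi-z\in\mathcal D$. For $0<z<\pi$ the Mehler–Dirichlet formula reads
$$P_m(1-2x)=\frac2\pi\int_0^1\frac{\sin\nu_m(\pi-\sigma z)}{\sqrt{(1-\sigma^2)S(\sigma,z)}}\,d\sigma,\qquad S=\operatorname{sinc}\frac{(1+\sigma)z}2\ \operatorname{sinc}\frac{(1-\sigma)z}2,$$
where $\operatorname{sinc}y=(\sin y)/y$. Since $S\neq0$ for $|z|<\pi$, the formula extends analytically to that disc. The points $w=\pi-\sigma z$ form a compact subset of $\mathcal D$. It therefore suffices to show that $\partial_t\Theta_t(w)=O(e^{-t})$ on such sets, where
$$\Theta_t(w)=\sum_{m\ge0}2\nu_me^{-\lambda_mt}\sin\nu_mw=\frac{\sqrt{2\pi}\,e^{t/8}}{t^{3/2}}\sum_{j\in\mathbb Z}(-1)^j(w+2\pi j)e^{-(w+2\pi j)^2/2t}$$
by Poisson summation. For $t\ge1$ use the first series. For $t\le1$ use the second, noting that $\operatorname{Re}(w+2\pi j)^2\ge c(1+j^2)$ on compact subsets of $\mathcal D$. ∎

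**Proposition 1.** *Suppose that $u_\gamma$ is entire, that $u_\gamma(0)=1$ and $u_\gamma(1)=0$, that $|u_\gamma|\le C$ on $[0,1]$, and that $|u_\gamma|\le e^{C\gamma}$ on each compact set. Put $q_\gamma=-u_\gamma'$.*

*If $|q_\gamma(x)|$ grows exponentially in $\gamma$ for some $x\in\Omega$, then for large $\gamma$ the alternative is detectable from unfolded data with any $n\ge C\gamma^2$ sequences. The same holds for folded data if $x,1-x\in\Omega$ and $|q_\gamma(x)-q_\gamma(1-x)|$ grows exponentially.*

*Proof.* Let $a_m=(2m+1)P_m(1-2x)$. In the folded case, replace $a_m$ by zero for even $m$. Then $|a_m|\le e^{Cm}$. Lemma 1, applied also at $1-x$ in the folded case, gives
$$\Big|\sum_{m\ge1} a_m\lambda_me^{-\lambda_mt}\Big|\le Be^{-t}.$$
Let $c_m$ be the coefficients (2.5) of $q_\gamma$. The Legendre expansion shows that $\sum_{m\ge1}a_mc_m$ equals $q_\gamma(x)-1$ in the unfolded case and $\{q_\gamma(x)-q_\gamma(1-x)\}/2$ in the folded case. Its modulus is thus at least $e^{b\gamma}$ for some $b>0$. Cauchy's estimates on a large disc give $|a_mc_m|\le e^{C\gamma-m}$.

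Take $k=\lceil b\gamma\rceil$ and $\delta=c_0\gamma^{-2}$, and define
$$\chi_m=1-(1-e^{-\lambda_m\delta})^k,\qquad F(u)=\sum_{m=1}^{n-1}\chi_ma_m\lambda_md_m(u).$$
The binomial theorem gives $|\sum_{m\ge1}\chi_ma_m\lambda_me^{-\lambda_mt}|\le2^kBe^{-t}$. Since $\chi_m\le ke^{-\lambda_m\delta}$, we have $\sum_{m\ge n}\chi_m|a_m|\lambda_m\le1$ for $n\ge C\gamma^2$, with $C$ depending on $c_0$. By (2.4),
$$|F(u)|\le(2^kB+1)\,d_1(u)\qquad\text{for every neutral spectrum }u.\tag{3.1}$$

By (2.5), $F(u_\gamma)$ equals $-\sum_{m<n}\chi_ma_mc_m$ plus the value of $F$ at the neutral spectrum of constant size. Since $0\le1-\chi_m\le(m^2\delta)^k$,
$$\Big|\sum_{m\ge1}a_mc_m-\sum_{m<n}\chi_ma_mc_m\Big|\le2e^{C\gamma}\{(3k^2\delta)^k+e^{-n}\}\le1$$
when $c_0$ is small. Under $H_1$ we therefore have $|F(u)|\ge pe^{b\gamma}-C2^k$, while $d_1(u)\le C$. As $2^k=o(e^{b\gamma})$, inequality (3.1) fails for large $\gamma$.

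Choose $\vartheta$ so that $e^{i\vartheta}F(u)>0$ under $H_1$. Define real weights $\beta_i$ by the identity of functionals
$$\sum_i\beta_ie_i=\operatorname{Re}(e^{i\vartheta}F)-(2^kB+1)d_1 .$$
This functional is nonpositive under $H_0$ and positive under $H_1$. In the folded case $\beta_i=\beta_{n-i}$. The test statistic is
$$T_K=\frac{\sum_i\beta_i\xi_i}{(\sum_i\beta_i^2\xi_i)^{1/2}}=\frac{\sum_i\beta_i(\xi_i-E\xi_i)}{(\sum_i\beta_i^2\xi_i)^{1/2}}+\frac{K\theta\sum_i\beta_ie_i(u)}{(\sum_i\beta_i^2\xi_i)^{1/2}} .\tag{3.2}$$
As $K\to\infty$, the first term converges in law to $N(0,1)$. The second is nonpositive under $H_0$ and tends to infinity under $H_1$. Rejecting above the upper $\alpha$ normal quantile thus has asymptotic level at most $\alpha$ under each neutral history, and asymptotic power one.

The level can also be made exact. Retain each site of class $i$ with probability $|\beta_i|/\max_j|\beta_j|$ and give it the sign of $\beta_i$. The numbers of positive and negative sites are independent Poisson variables, whose means differ by a positive multiple of $\sum\beta_ie_i(u)$. The one-sided sign test has level $\alpha$ over all of $H_0$ and is consistent. ∎

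We now construct the candidate history. For an entire function $q$ that is real on the real axis, define the even entire function
$$A_q(w)=2\cos\frac w2\int_0^1q\big(\sigma^2+(1-\sigma^2)x(w)\big)\,d\sigma .\tag{3.3}$$
For $w=\sqrt{i\tau}=e^{i\pi/4}\sqrt\tau$ with $0<\tau\le2\pi^2$, put
$$G(t,w)=-iw\int_{1/(2t)}^\infty\omega(s)e^{i\tau s}ds,\qquad\omega(s)=\frac{e^{-1/(16s)}}{\sqrt{\pi s}} .$$
Split the range at $s=1/\tau$ and integrate by parts beyond that point. This shows that the integral of $\omega(s)e^{i\tau s}$ over any interval is $O(\tau^{-1/2})$. Hence $G$ is bounded, and $G(t,w)\to0$ as $t\downarrow0$. For $0<T\le2\pi^2$ define
$$\mathcal Z_TA(t)=\frac1\pi\operatorname{Re}\int_0^{\sqrt{iT}}A(w)G(t,w)\,dw,\qquad\text{so that}\qquad|\mathcal Z_TA(t)|\le C\int_0^{\sqrt{iT}}|A|\,|dw|.\tag{3.4}$$

**Proposition 2.** *Let $c_m=\int_0^1q(x)P_m(1-2x)dx$. The function $\zeta=\mathcal Z_{2\pi^2}A_q$ satisfies*
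$$\lambda_m\int_0^\infty\zeta(t)e^{-\lambda_mt}dt=c_m\tag{3.5}$$
*for all $m\ge1$. The function $\zeta=\mathcal Z_{\pi^2/2}\{A_q+iA_q(\pi-\cdot)\}$ satisfies (3.5) for all odd $m$.*

*Proof.* For $|\arg z|<\pi/4$ we have the classical identity
$$e^{-\nu z}=z\int_0^\infty(\pi s)^{-1/2}e^{-z^2s-\nu^2/4s}ds .$$
By Abel's theorem it holds at $z=-iw$ as an improper integral. Now $\nu_m^2=2\lambda_m+\frac14$ and $e^{-\lambda_m/2s}=\lambda_m\int_{1/2s}^\infty e^{-\lambda_mt}dt$. The bound on partial integrals allows us to exchange the integrations, which gives
$$\lambda_m\int_0^\infty G(t,w)e^{-\lambda_mt}dt=e^{i\nu_mw}.\tag{3.6}$$

For $0<w<\pi$ we have $A_q(w)=\int_{x(w)}^1q(y)\{y-x(w)\}^{-1/2}dy$. The Mehler–Dirichlet formula
$$P_m(\cos\varphi)=\frac1\pi\int_0^\varphi\frac{\cos\nu_mw}{\sqrt{x(\varphi)-x(w)}}\,dw$$
therefore gives $c_m=\pi^{-1}\operatorname{Re}\int_0^\pi A_q(w)e^{i\nu_mw}dw$.

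On the segment from $\pi$ to $\pi+i\pi$, each of $A_q$, $e^{i\nu_mw}$ and $dw$ is purely imaginary. So the upper limit may be replaced by $\pi+i\pi$, and (3.6) proves the first claim.

For the second, deform the path through $(1+i)\pi/2$. On its second leg substitute $\pi-\bar w$ for $w$ and take complex conjugates. This turns the integrand into $e^{-i\nu_m\pi}A_q(\pi-w)e^{i\nu_mw}$, integrated along the first leg. Finally, $e^{-i\nu_m\pi}=i$ for odd $m$. ∎

Suppose that $\zeta_\gamma$ satisfies (3.5) for $q=q_\gamma$ and that $\zeta_\gamma(0+)=0$. By (2.4) and (2.5), the function
$$\eta=(1-p)\rho+p(1-\zeta_\gamma)\tag{3.7}$$
reproduces the corresponding coefficients $d_m$ of $H_1$. It is bounded above and below by positive constants for large $\gamma$, provided that
$$\sup_t|\zeta_\gamma(t)|\le C\qquad\text{and}\qquad\limsup_{\gamma\to\infty}\ \sup_t\zeta_\gamma(t)\le1.\tag{3.8}$$
Thus (3.8) implies that $H_1$ is mimicked. Averaging (3.7) over $\gamma\ge\gamma_0$ covers a distribution of selection coefficients.

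## 4. Asymptotics under strong selection

We first approximate the selected spectrum in the complex plane. Let $\mathcal H=\{x:\operatorname{Re}V'(x)>0\}$. This is a half-plane containing $[0,1]$, or the whole plane if $h=1/2$.

**Lemma 2.** *Assume (2.6) and $0<h<1$. For large $\gamma$, the spectrum $u_\gamma$ is entire, $u_\gamma(0)=1$, $u_\gamma(1)=0$, and $|u_\gamma|\le e^{C\gamma}$ on each compact set. On each compact subset of $\overline{\mathcal H}$,*
$$|u_\gamma-e^{-\gamma V}|+|q_\gamma-\gamma V'e^{-\gamma V}|\le Ce^{-c\gamma}\max\{1,|e^{-\gamma V}|\}.\tag{4.1}$$

*Proof.* **Step 1: old mutations are rare.** On $[0,1]$ we have $c_1\le\rho(t)V'(x)\le c_2$ for positive constants $c_1,c_2$. Put $y=1-x$ and $\varepsilon=4/(c_1\gamma)$, and let
$$W(x)=\frac{xy^\kappa}{y+\varepsilon},\qquad0<\kappa\le\tfrac12 .$$
With $a=\gamma\rho V'$, differentiation gives
$$\begin{aligned}\frac{xy(W''-aW')}W&=\frac{(1+\varepsilon)y}{y+\varepsilon}\Big(\frac2{y+\varepsilon}-a\Big)-\frac{2\kappa(1+\varepsilon)}{y+\varepsilon}+\kappa x\Big(a-\frac{1-\kappa}y\Big)\\&\le-\frac{c_1\gamma}2\,\frac y{y+\varepsilon}+\kappa x\Big(c_2\gamma-\frac1{2y}\Big).\end{aligned}$$
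If $y\le1/(4c_2\gamma)$, the last term is at most $-\kappa c_2\gamma/2$. Otherwise $y/(y+\varepsilon)$ is bounded below, and the first term dominates once $\kappa$ is a small constant. So the generator maps $W$ to at most $-c\gamma W$. The expectation of $W$ therefore decreases at least by the factor $e^{-c\gamma s}$ in time $s$.

Let $f$ be the intensity of frequencies at time $t_0$, per unit of $K\theta$, and let $f^{\rm eq}=u^{\rm eq}/\{x(1-x)\}$. Since $W'(0)\le1$, formula (2.2) gives $\int W(f+f^{\rm eq})\le C$.

Evolve the signed density $f-f^{\rm eq}$ for time $s$ under the killed diffusion of constant size, and write the result as $v(x,s)/\{x(1-x)\}$. Mutations younger than $t_0$ contribute equally to $u_\gamma$ and $u^{\rm eq}$. Using also $W\ge x(1-x)/2$, we obtain
$$u_\gamma=u^{\rm eq}+v(\cdot,t_0),\qquad\int_0^1|v(x,s)|\,dx\le Ce^{-c\gamma s}.\tag{4.2}$$

**Step 2: a crude complex bound.** Conjugation by $e^{\gamma V/2}$ turns the generator of constant size into
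$$\tfrac12x(1-x)(\partial_x^2-Q),\qquad Q=\gamma^2V'^2/4-\gamma V''/2 .$$
It acts on $L^2(dx/\{x(1-x)\})$ with zero boundary values, and $Q\ge0$ on $[0,1]$. Comparison with the neutral operator shows that it has discrete eigenvalues $-\Lambda_j$, with $\Lambda_j\ge\lambda_j$. The normalized eigenfunctions satisfy $\int_0^1\psi_j'^2\le2\Lambda_j$ and
$$\psi_j''=\Big\{Q-\frac{2\Lambda_j}{x(1-x)}\Big\}\psi_j .$$
The singular points $0$ and $1$ are regular, with exponents $0$ and $1$, and $\psi_j$ vanishes at both. Hence $\psi_j$ is entire.

At some point of $[1/3,2/3]$ we have $|\psi_j|+|\psi_j'|\le C\sqrt{\Lambda_j}$. Apply Gronwall's inequality to $(\gamma+\sqrt{\Lambda_j})|\psi_j|+|\psi_j'|$ along paths from that point to a large circle, avoiding $0$ and $1$. The maximum principle then gives
$$|\psi_j(x)|\le|x(1-x)|\,e^{C(\gamma+\sqrt{\Lambda_j})}$$
on compact sets. The expansion
$$v(x,s)=e^{-\gamma V(x)/2}\sum_je^{-\Lambda_js}\psi_j(x)\int_0^1e^{\gamma V/2}\psi_j\,(f-f^{\rm eq})$$
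shows that $v$ is analytic on $\mathbb C\times\{\operatorname{Re}s>0\}$. It also shows that $v$ vanishes at $x=0,1$ and is bounded by $e^{C\gamma}$ on compact sets. This proves all claims except (4.1).

**Step 3: smallness near the real interval.** Let $R(x,s)=v(x,s)-r(x)$, so that $R(\cdot,t_0)=u_\gamma-e^{-\gamma V}$. On $[0,1]$ we have $0\le r\le1/Z\le C\gamma e^{-\gamma}$. By (4.2), the function $\int_0^xR(y,s)dy$ is at most $e^{-c\gamma}$ in modulus on $[0,1]\times[t_0/2,2t_0]$. By Step 2 it is at most $e^{C\gamma}$ on a fixed product of discs containing this set.

Apply the two-constants theorem in each variable. The harmonic measure of a segment tends to one near the segment, so the function is exponentially small on a fixed complex neighborhood of $[0,1]\times\{t_0\}$. Put $J=\partial_xR+\gamma V'R$. Cauchy's estimates give $c_3>0$ such that, for $x$ in a fixed neighborhood of $[0,1]$,
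$$|\partial_s^kR(x,t_0)|+|\partial_s^kJ(x,t_0)|\le C^{k+1}k!\,e^{-c_3\gamma},\qquad k\ge0.\tag{4.3}$$

**Step 4: propagation.** The forward equation is the system
$$\partial_x(e^{\gamma V}R)=e^{\gamma V}J,\qquad\partial_xJ=\frac{2\,\partial_sR}{x(1-x)} .$$
Fix $x_0\in(0,1)$ with $V(x_0)<c_3/4$. Consider a path from $x_0$ that avoids $0$ and $1$, parametrized by arc length $\sigma\in[0,\ell]$. Let $M$ bound $2/|x(1-x)|$ along it, and let $D(\sigma)$ be the negative variation of $\operatorname{Re}V$ on $[0,\sigma]$. At $s=t_0$ put
$$R_k(\sigma)=e^{-\gamma D(\sigma)}|\partial_s^kR|,\qquad J_k(\sigma)=e^{-\gamma D(\sigma)}|\partial_s^kJ| .$$
The system gives
$$R_k(\sigma)\le R_k(0)+\int_0^\sigma J_k,\qquad J_k(\sigma)\le J_k(0)+M\int_0^\sigma R_{k+1}.$$
Iterate these inequalities. The remainder tends to zero, because Step 2 gives $R_k\le e^{C\gamma}C^kk!$. By (4.3),
$$R_0(\ell)\le\sum_{k\ge0}\frac{M^k\ell^{2k}}{(2k)!}\{R_k(0)+\ell J_k(0)\}\le C_{M,\ell}\,e^{-c_3\gamma}.\tag{4.4}$$

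It remains to choose the paths. The map $V$ sends $\mathcal H$ conformally onto the plane minus a real ray, or onto the whole plane, and it sends nonreal points to nonreal points. For nonreal $x'\in\mathcal H$, pull back the segment from $V(x_0)$ to $V(x')$. This path avoids $0$ and $1$, and it has $D(\ell)=\{V(x_0)-\operatorname{Re}V(x')\}_+$.

Any small disc centered in $\overline{\mathcal H}\setminus[0,1]$ contains such an $x'$. By appending a short segment we reach every $x$ in the disc with $D(\ell)\le\{-\operatorname{Re}V(x)\}_++c_3/2$. Now (4.4) and Cauchy's estimate give (4.1) on a smaller disc. Near $[0,1]$ we have (4.3), and compactness completes the proof. ∎

We next study $V$ on the boundary of $\Omega$. The functions $X(\tau)=x(\sqrt{i\tau})$ and $U(\tau)=V(X(\tau))$ are entire. Taylor expansion gives
$$U(\tau)=\frac{ih\tau}2+\frac{8h-3}{48}\tau^2+O(\tau^3),\tag{4.5}$$
and, when $h=3/8$,
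$$U(\tau)=\frac{ih\tau}2+\frac{i\tau^3}{480}+\frac{\tau^4}{5376}+O(\tau^5).\tag{4.6}$$
The function $\mathcal Z_TA_q$ uses only the values of $q$ on
$$Y_T=\{\sigma^2+(1-\sigma^2)X(\tau):\ 0\le\sigma\le1,\ 0\le\tau\le T\}.$$

**Lemma 3.** *The function $\operatorname{Re}X$ has positive derivative on $(0,2\pi^2]$. It takes the values $0$, $1/2$ and $L$ at $0$, $\pi^2/2$ and $2\pi^2$. Moreover, $\operatorname{Re}V>0$ on $Y_T\setminus\{0\}$ in each of the following cases:*

*(i) $T=2\pi^2$ and $3/8\le h\le h_2$;*

*(ii) $T=\pi^2/2$ and $1/2\le h<1$.*

*Proof.* We have
$$\operatorname{Re}X(\tau)=\frac{1-\cos\sqrt{\tau/2}\,\cosh\sqrt{\tau/2}}2=\sum_{j\ge1}\frac{(-1)^{j+1}\tau^{2j}}{2\,(4j)!}.$$
The differentiated series alternates, and successive terms have ratio at most $\tau^2/840<1$ in modulus. This proves the claims about $X$.

For $h=3/8$ we have $V(x(w))=(15-16\cos w+\cos2w)/32$. Hence
$$\operatorname{Re}U(\tau)=\sum_{j\ge2}\frac{(-1)^j(16^j-16)\tau^{2j}}{32\,(4j)!}.$$
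Here the ratios are at most $17\tau^2/11880<1$, so $\operatorname{Re}U>0$ on $(0,2\pi^2]$. The same holds for $h=1/2$, where $U=X$, and by linearity for all $h\in[3/8,1/2]$. For these $h$ we have $V'(\sigma^2)\ge2h$, and the claim follows from
$$V\big(\sigma^2+(1-\sigma^2)X\big)=V(\sigma^2)+(1-\sigma^2)^2V(X)+(1-\sigma^2)\{V'(\sigma^2)-2h(1-\sigma^2)\}X .$$

For $h>1/2$,
$$\operatorname{Re}V(y)=V(\operatorname{Re}y)+(2h-1)(\operatorname{Im}y)^2.\tag{4.7}$$
This is positive when $0<\operatorname{Re}y<2h/(2h-1)$. The upper bound exceeds $7>L$ in case (i) and exceeds $1$ in case (ii). ∎

The last lemma supplies the positivity of the mimicking history.

**Lemma 4.** *In either case of Lemma 3, let $q=\gamma V'e^{-\gamma V}$. Then $\zeta_\gamma=\mathcal Z_TA_q$ satisfies (3.8).*

*Proof.* **Step 1: localization.** Put $s_0=h\gamma/2$ and write
$$A_q(\sqrt{i\tau})=2\sqrt{\pi s_0}\;\Phi_\gamma(\tau)\,e^{-\gamma U(\tau)} .$$
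For $y=\sigma^2+(1-\sigma^2)X$ we have
$$V(y)-V(X)=\sigma^2(1-X)\{2h+(1-2h)(X+y)\}.$$
Its real part is at least $c\sigma^2$ when $X$ is small. So the analytic functions $\Phi_\gamma$ are uniformly bounded on a fixed disc about $0$. Laplace's method gives $\Phi_\gamma(0)\to1$.

Let $\chi$ be a smooth even cutoff with small fixed support, equal to one near $0$. Define
$$E(\tau)=\chi(\tau)\Phi_\gamma(\tau)e^{-\gamma U(\tau)+is_0\tau},\qquad g(y)=\frac1{2\pi}\int_{\mathbb R} E(\tau)e^{i\tau y}d\tau .$$
Since $E(-\tau)=\overline{E(\tau)}$, the function $g$ is real. By Lemma 3, $A_q(\sqrt{i\tau})$ is exponentially small on the part of $[0,T]$ where $\chi\ne1$. Using $-iw\,dw=d\tau/2$ in (3.4), we get
$$\zeta_\gamma(t)=\int_{1/(2t)}^\infty\sqrt{s_0/s}\;e^{-1/(16s)}\,g(s-s_0)\,ds+o(1).\tag{4.8}$$
All error terms in this proof are uniform in $t$.

**Step 2: removal of the weight.** By (4.5) and (4.6), we have $\operatorname{Re}U\ge c\tau^4$ and $|U'-ih/2|^2\le C\operatorname{Re}U$ on the support of $\chi$. Hence
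$$|E^{(j)}(\tau)|\le C\gamma^{j/2}e^{-c\gamma\tau^4},\qquad j=0,1,2 .$$
It follows that $|g(y)|\le C\min(1,\gamma^{3/4}y^{-2})$. Plancherel's identity, together with the Cauchy–Schwarz inequality with weight $\gamma+y^2$, gives $\int|yg(y)|dy\le C\gamma^{3/4}$.

For $s\ge s_0/2$, the weight in (4.8) differs from one by at most $C(1+|s-s_0|)/\gamma$. On $(0,s_0/2)$ its integral is $O(\gamma)$, while $g(s-s_0)=O(\gamma^{-5/4})$. Replacing the weight by one thus costs $O(\gamma^{-1/4})$. Since $\int g=\Phi_\gamma(0)\to1$, Fourier inversion yields
$$1-\zeta_\gamma(t)=\frac12+\frac1\pi\int_0^\infty\operatorname{Im}\{E(\tau)e^{i\tau y}\}\frac{d\tau}\tau+o(1),\qquad y=\frac1{2t}-s_0.\tag{4.9}$$

**Step 3: the case $h>3/8$.** Let $E_0(\tau)=e^{-\gamma(8h-3)\tau^2/48}$. By (4.5), for $\tau>0$,
$$|E-\Phi_\gamma(0)E_0|\le C(\tau+\gamma\tau^3)e^{-c\gamma\tau^2},$$
whose integral against $d\tau/\tau$ tends to zero. So $1-\zeta_\gamma(t)$ is, up to $o(1)$, the distribution function of $N(0,\gamma(8h-3)/24)$ at $y$. This proves (3.8).

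**Step 4: the case $h=3/8$.** Let $E_0(\tau)=\exp(-i\gamma\tau^3/480-\gamma\tau^4/5376)$. By (4.6), the corresponding difference is at most $C(\tau+\gamma\tau^5)e^{-c\gamma\tau^4}$, and it is again negligible. Put $\ell=(\gamma/160)^{1/3}$ and $z=y/\ell$. With $E_0$ in place of $E$, the integral in (4.9) becomes
$$\int_0^\infty\sin(zv-v^3/3)\,e^{-\varepsilon v^4}\frac{dv}v,\qquad\varepsilon=O(\gamma^{-1/3}).$$

Van der Corput's lemma (Stein [17], Chapter VIII) states that $|\int e^{i\phi}\psi|\le C(\sup|\psi|+\int|\psi'|)$ on any interval where $|\phi'''|\ge1$. Apply it with $\psi=(1-e^{-\varepsilon v^4})/v$. The damping factor can then be removed at a cost $O(\varepsilon^{1/4})$, uniformly in $z$. The integral representation of the Airy function gives
$$1-\zeta_\gamma(t)=I(-z)+o(1),\qquad I(a)=\int_a^\infty\operatorname{Ai}(v)\,dv .$$

The function $I$ is bounded, with $I(-\infty)=1$. It remains to show that $I\ge0$. Let $a_1$ be the largest zero of $\operatorname{Ai}$. Then $a_1<-2$, $|\operatorname{Ai}'(a_1)|<1$, and $\operatorname{Ai}>0$ on $(a_1,\infty)$ (Abramowitz and Stegun [1], Section 10.4). The critical points of $I$ are the zeros $a\le a_1$. At such a point, the equation $\operatorname{Ai}''=v\operatorname{Ai}$ and two integrations by parts give
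$$1-I(a)=\frac{\operatorname{Ai}'(a)}a+2\int_{-\infty}^a\frac{\operatorname{Ai}(v)}{v^3}dv .$$
On the negative axis, $\operatorname{Ai}^2+\operatorname{Ai}'^2/|v|$ decreases as $|v|$ grows. It is therefore at most $1/2$ for $v\le a_1$. Hence $|1-I(a)|\le\frac12+\frac14$, and $I>0$ everywhere. ∎

## 5. Applications

We apply these estimates first to a general history and then to a population of constant size. By Lemma 2, the standing assumptions of Proposition 1 hold.

**Proof of Theorem 1.** (a) If $h<3/8$, then (4.5) gives $\operatorname{Re}U(\tau)<0$ for small $\tau>0$. The point $\sqrt{i\tau}$ lies on the boundary of $\mathcal D$. So there are points $x\in\Omega\cap\mathcal H$, arbitrarily near $0$, with $\operatorname{Re}V(x)<0$. Choose one so near $0$ that $1-x\in\Omega\cap\mathcal H$ and $\operatorname{Re}V(1-x)>0$. By (4.1), $|q_\gamma(x)|$ grows exponentially while $q_\gamma(1-x)\to0$. Proposition 1 applies.

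(c) Points of $Y_{2\pi^2}$ have real parts in $[0,L]$. For $h\le h_1$ they therefore lie in $\overline{\mathcal H}$. By Lemmas 2 and 3, $q_\gamma-\gamma V'e^{-\gamma V}$ is exponentially small on $Y_{2\pi^2}$. By (3.4) and Lemma 4, the function $\mathcal Z_{2\pi^2}A_{q_\gamma}$ satisfies (3.8). Proposition 2 and (3.7) give the mimicking history.

(b) By (c) we may assume $h>1/2$. Use the second function of Proposition 2. The set $Y_{\pi^2/2}$ lies in the strip $0\le\operatorname{Re}y\le1$, which is contained in $\mathcal H$. As in (c), $\mathcal Z_{\pi^2/2}A_{q_\gamma}$ satisfies (3.8).

Since $x(\pi-w)=1-x(w)$, the term $A_{q_\gamma}(\pi-w)$ uses only points with $1/2\le\operatorname{Re}y\le1$. There $\operatorname{Re}V\ge V(1/2)>0$ by (4.7). This term is thus exponentially small by (4.1), and (3.8) holds for the sum. ∎

**Proof of Theorem 2.** Theorem 1 covers $h\le h_1$, so let $h>h_1$. Put $a=2h-1$ and $x_*=h/a$. Then $1<x_*<L$ and
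$$V(y)=V(x_*)-a(y-x_*)^2 .$$
The quantity $\Delta(h)=a(L-x_*)^2$ increases strictly with $h$. The equation $\Delta(h)=1$ is equivalent to $2aL=(1+\sqrt a)^2$, that is, to $h=h_2$.

*The case $h>h_2$.* Choose a real $x\in(x_*,L)$ with $a(x-x_*)^2>1$. Then $x\in\Omega$. By (2.3) and the bound $Z\le e^\gamma$,
$$|u_\gamma(x)|\ge c\gamma^{-1/2}\exp\big[\gamma\{a(x-x_*)^2-1\}\big].$$
Since $q_\gamma=\gamma V'u_\gamma+1/Z$ and $V'(x)\ne0$, Proposition 1 applies.

*The case $h<h_2$.* By (2.3), $q_\gamma=\gamma V'e^{-\gamma V}+r'$, where $r'=1/Z-\gamma V'r$. Lemma 4 handles the first term.

Let $y\in Y_{2\pi^2}$ and $\xi=\operatorname{Re}y$. In the definition of $r$, integrate from $0$ to $\xi$ and then vertically to $y$. Using (4.7) and $1/Z\le C\gamma e^{-\gamma}$, we obtain
$$|r'(y)|\le C\gamma^2e^{-\gamma}+C\gamma^{3/2}\exp\big[\gamma\{a(\xi-x_*)_+^2-1\}\big].\tag{5.1}$$
As $\xi\le L$ and $\Delta(h)<1$, this is exponentially small. Hence (3.8) holds.

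*The case $h=h_2$.* The bound (5.1) remains valid, and convexity gives $a(\xi-x_*)_+^2-1\le-(L-\xi)/L$. By Lemma 3, $L-\xi\ge c(\sigma^2+2\pi^2-\tau)$ when $y=\sigma^2+(1-\sigma^2)X(\tau)$. Integrating over $\sigma$, we find
$$|A_{r'}(\sqrt{i\tau})|\le C\gamma e^{-c\gamma(2\pi^2-\tau)}+o(1).$$
Thus the measure $|A_{r'}|\,|dw|$ has bounded mass, and its mass outside any neighborhood of $w_*=\pi+i\pi$ tends to zero.

The number $\int_0^{w_*}A_{r'}dw$ is real, as one sees by integrating through $\pi$. Also $\operatorname{Re}e^{i\nu_mw_*}=0$. By (3.6), we may therefore replace $\mathcal Z_{2\pi^2}A_{r'}$ by
$$\frac1\pi\operatorname{Re}\int_0^{w_*}A_{r'}(w)\{G(t,w)-G(t,w_*)\}\,dw\tag{5.2}$$
without affecting (3.5).

The improper integral defining $G$ converges uniformly for $\tau$ near $2\pi^2$. So $G(t,w)\to G(t,w_*)$ as $w\to w_*$, uniformly in $t$. Hence (5.2) tends to zero uniformly, and (3.8) holds once more. ∎

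The proofs also describe the mimicking population. When $h>3/8$, (3.7) and Lemma 4 give, uniformly in $t$,
$$\eta(t)=(1-p)\rho(t)+p\,P\left\{N(0,1)\le\frac{1/(2t)-h\gamma/2}{\sqrt{\gamma(8h-3)/24}}\right\}+o(1).$$
Selection thus appears as an expansion by the factor $1/(1-p)$ at time $1/(h\gamma)$. The expansion sharpens as $h$ decreases to $3/8$, where an Airy profile replaces the normal one.

The assumption of strong selection cannot simply be dropped from the detection statements. Take $\rho\equiv1$ and any fixed $\gamma$ and $h$. The function $\zeta$ of Proposition 2 is bounded, so (3.7) is a mimicking history for all sufficiently small $p$.

## 6. Conclusions

We took the null hypothesis of selective neutrality to allow every history of population sizes. For a fixed proportion of strongly deleterious mutations at independent sites, and a true history satisfying (2.6), dominance alone decides whether folded data can reject it. Below $3/8$ the asymptotically normal statistic (3.2) is consistent. From $3/8$ upward the data are exactly neutral in law, so no number of sequences or sites can help. At constant size, knowledge of the ancestral alleles shrinks the undetectable range to $[3/8,h_2]$.

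The detection results concern a single selection coefficient, and the weights in (3.2) depend on the alternative. We have not estimated $\gamma_0$ or the number of sites required, which may be very large. For unfolded data and a nonconstant history, the range $h>h_1$ remains open. The impossibility results do not cover methods that use linkage, divergence from an outgroup, or a labelled class of neutral sites.
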